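# Solving Precedence Constrained LPs with Few Integer Side Constraints in a Sublinear Number of Maximum Closure Computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LP relaxation of precedence constrained production scheduling is a maximum closure problem on $n$ nodes with $q$ side constraints $Dx=d$, where $n$ is typically huge and $q$ is small. Bienstock and Zuckerberg solve it by alternating maximum closure computations with LPs on $O(q)$ variables. They prove that if $d$ is randomly perturbed, their method stops finitely with probability 1. Their theorem gives no useful bound on the number of iterations.

We give randomized algorithms that find an exact optimum with a number of maximum closure computations bounded independently of the objective, which may be any real vector. If $D$ and $d$ are integer, the expected number is $O(q^4\sqrt n\,\log n\,\log(n\Gamma))$, where $\Gamma=\sum_{ij}|D_{ij}|$. No perturbation of the problem is required. To our knowledge this is the first objective-independent bound that is sublinear in $n$ for fixed $q$ and polynomially bounded $\Gamma$.

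If $D$ is an arbitrary real matrix and $d$ is uniform in a ball of radius $\epsilon$, as in the Bienstock–Zuckerberg theorem, the expected number is $O(qn\log(n(2+\Gamma/\epsilon)))$. All results are in the real-number model of computation.

## 1 Introduction

### 1.1 Background

#### 1.1.1 Problem Definition

Let $G=(\mathcal N,\mathcal A)$ be a simple directed graph with $n\ge2$ nodes, and let

$$P=\{x\in[0,1]^{\mathcal N}: x_i\le x_j\ \ \forall (i,j)\in\mathcal A\}.$$

Given $c\in\mathbb R^n$, a $q\times n$ matrix $D$ of rank $q\geq 1$, and $d\in\mathbb R^q$, the *General Precedence Constrained Problem* is

$$\textbf{(GPCP):}\qquad \max\{c^Tx:\ x\in P,\ Dx=d\}.$$

Bienstock and Zuckerberg [BZ15] showed that the LP relaxation of open pit mine scheduling has this form. Optimizing over $P$ alone is the maximum closure problem, which reduces to one maximum flow computation [P76].

We measure an algorithm by its number of *calls*. A call is one maximum closure computation, returning both the closure and the flow, on a graph obtained from $G$ by contracting and fixing nodes. We work in the real-number model, with square roots and uniform sampling. Throughout,

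$$\Gamma=\sum_{i,j}|D_{ij}|,$$

so that $\|Dv\|\le\Gamma$ whenever $\|v\|_\infty\le1$. Unmarked norms are Euclidean, and logarithms are in base 2.

#### 1.1.2 Previous Work

The algorithm of [BZ15] maintains a partition of the nodes. Each iteration splits the partition along a maximum closure of the Lagrangian and solves the LP in which every part has a common value. It may then *consolidate* the partition to at most $q+2$ parts.

The convergence theorem [BZ15, Theorem 33] concerns the *random model*, in which $d$ is uniform in a ball of radius $\epsilon$. It states that, from a feasible start, the algorithm terminates with probability 1 even if it consolidates in every iteration. The proof shows only that no partition repeats, and a quantitative theory is left open.

Muñoz et al. [MEGMQR18] recast the method as column generation. If one never consolidates, there are $O(n)$ iterations, since the number of parts keeps growing. The restricted LP may then become as large as the original problem.

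Several general techniques also apply.

- **Cutting planes** [V96, LSW15] solve the Lagrangian dual in $O(q^2\log(nU))$ calls if all data, including $c$, are integers bounded by $U$. This gives no bound for real $c$.
- **Variable fixing** [T86, DNV20] removes the dependence on $c$ for integer matrices. Its guarantee allows a linear number of phases. Chubanov [C14] handles real matrices when the nonzero components of an optimal solution lie in known ranges.
- **Parametric search** [NPT92] is strongly polynomial for fixed $q$, with an exponent that grows with $q$.
- **Newton's method** [R92] treats one parameter. It needs $O(n\log n)$ iterations for 0/1 ratio problems in its accelerated form [DKNV20], and $O(n^2)$ for submodular line search [GGJ17]. A single *monotone* parameter can be handled inside one run of a specially adapted flow algorithm [GGT89].
- **General LP** has recently been shown to be strongly polynomial. Li, Tang and Fang [LTF26], improving a result of OpenAI, give a bound of degree 50 in the number of constraints.

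We know of no earlier bound on the number of calls that is both independent of $c$ and sublinear in $n$, even for one side constraint with coefficients in $\{0,\pm1\}$.

### 1.2 Overview

We prove the following bounds on the expected number of calls needed to find an optimal extreme point or detect infeasibility. In every row, $c$ is an arbitrary real vector.

| $D$ | $d$ | Expected calls | Theorem |
|---|---|---|---|
| integer | random model | $O\big(q^3\sqrt n\log n\,(q\log(n\Gamma)+\log(2+1/\epsilon))\big)$ | 17 |
| integer | any integer vector | $O(q^4\sqrt n\log n\log(n\Gamma))$ | 18 |
| integer | any rational vector | $O(q^6\sqrt n\log n\log(n\Gamma))$ | 18 |
| real | random model | $O(qn\log(n(2+\Gamma/\epsilon)))$ | 19 |

The work between calls consists of graph searches, sorting, and linear algebra on matrices with $O(q)$ rows. The third row also needs one lattice preprocessing step in dimension $q+1$.

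The bounds are for new algorithms. These can be attached to the algorithm of [BZ15] as a safeguard (Section 3.2), but we claim no bound for that algorithm unmodified. When $c$ consists of small integers, the cutting plane bound remains better than ours.

We use Tardos's principle [T86]: an arc that carries a large flow at a nearly optimal dual vector is tight at the optimum, and can be contracted. On its own this guarantees one contraction per round. To do better, we begin each round by guessing the duals from $q$ randomly chosen equations. If the least accurate equation was drawn from $k$ candidates, then $\Omega(k/q)$ candidates are likely to be at least as inaccurate. Improving on the guess yields progress at every one of them.

For large $k$ this progress takes the form of contractions, of which there can be at most $n$. For small $k$ we use different equations, and progress takes the form of new precedence relations among $O(qk)$ nodes. Balancing the two cases gives $O(q^2\sqrt n)$ rounds.

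Several ingredients are borrowed. Random choice of constraints is standard in low-dimensional LP [S91, C95]. The equations for small $k$ are coordinates of Edmonds's greedy vector [E70]. Counting precedence relations comes from submodular minimization [IFF01, GGJ17]. Theorem 19 is close in spirit to [C14]. Our contribution is the guessing step and its amortized analysis.

### 1.3 Roadmap

Section 2 describes contractions and shows that, in the random model, the distinct values of the optimal solution are well separated. Section 3 sets up the framework shared by our algorithms. Section 4 proves the sublinear bounds, and Section 5 treats real side constraints. Section 6 lists open questions.

## 2 Contractions, Maximum Closure and the Random Model

**Notation 1** *Add nodes $\bot$ and $\top$ with $x_\bot=0$ and $x_\top=1$, and add arcs $(\bot,i)$ and $(i,\top)$ for all $i\in\mathcal N$. Let $\mathcal A^+$ be the resulting arc set, and let $m=|\mathcal A^+|=O(n^2)$. For $e=(i,j)$ write $s_e(x)=x_j-x_i$. Given $F\subseteq\mathcal A^+$:*

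*(1) $P_F$ is the face $\{x\in P: s_e(x)=0\ \forall e\in F\}$.*

*(2) $G_F$ is the graph containing the arcs $\mathcal A^+$ and the reverses of the arcs in $F$. Its strong components are called* clusters. *A cluster is* free *if it contains neither $\bot$ nor $\top$. The columns of $\Theta$ are the incidence vectors of the free clusters.*

*(3) A node set is* closed *if it contains $\top$, omits $\bot$, and is left by no arc of $G_F$.*

*For a node set $S$, $w(S)$ and $D(S)$ denote the sums of the weights $w_i$ and of the columns of $D$ over $S\cap\mathcal N$.*

Suppose $\bot$ and $\top$ lie in different clusters. Contracting the clusters leaves an acyclic graph, so $\dim P_F$ is the number of free clusters. The extreme points of $P_F$ are the incidence vectors of the closed sets.

**Lemma 2** *One call with weights $w$ yields a maximizer of $w^Tx$ over a nonempty $P_F$, its value $v$, and numbers $y_e\ge0$, nonzero only on arcs joining different clusters, such that*

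$$w^Tx=v-\sum_e y_es_e(x)\qquad\forall x\in P_F. \tag{1}$$

*For each free cluster $C$, some arc with exactly one end in $C$ has $y_e\ge|w(C)|/m$.*

**Proof:** Equation (1) is LP duality for the contracted closure problem. In Picard's network [P76], $y$ consists of the flows on the precedence arcs and the residual capacities of the source and sink arcs. Comparing the coefficients of the common value of $C$ in (1) shows that $w(C)$ is the total of $y$ leaving $C$ minus the total entering $C$. ■

For feasible $d$, let $x^*=x^*(d)$ be the feasible point that lexicographically maximizes $(c^Tx,x_1,\dots,x_n)$. It is an extreme point, so it has $r\le q$ distinct fractional values [BZ15, Corollary 31].

Write its values, including those of $\top$ and $\bot$, as $1=v_0>v_1>\dots>v_{r+1}=0$. Let $\chi^j$ be the incidence vector of $\{i:x^*_i\ge v_j\}$, and let $\lambda_j=v_j-v_{j+1}$. Then

$$x^*=\sum_{j=0}^r\lambda_j\chi^j,\qquad \sum_{j=0}^r\lambda_j=1. \tag{2}$$

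Every face of $P$ containing $x^*$ therefore contains all the $\chi^j$.

**Definition 3** *A feasible $d$ is* regular *if $r=q$ and $D\chi^0,\dots,D\chi^q$ are affinely independent. In that case $\Delta$ denotes the simplex that they span, and $\lambda(d)=\min_j\lambda_j$.*

Each slack $s_e(x^*)$ is then either zero or in $[\lambda(d),1]$.

**Lemma 4** *In the random model, $d$ is infeasible or regular with probability 1. For every $\theta>0$,*

$$\Pr[d\text{ is regular and }\lambda(d)<\theta]\le 6q^2(1+q\Gamma/\epsilon)\,\theta .$$

**Proof:** By (2), a feasible $d$ that is not regular lies in one of finitely many proper affine subspaces. This proves the first statement.

Next we show that the simplices $\Delta$ belonging to different chains $(\chi^j)$ have disjoint interiors. Let $d$ be regular, let $x'$ be a convex combination of its $\chi^j$, and let $d'=Dx'$. Suppose that some $x''$ is feasible for $d'$ and lexicographically better than $x'$. By (2), for small $t>0$ the point $x^*+t(x''-x')$ is a convex combination of $x''$ and the $\chi^j$. It is feasible for $d$ and better than $x^*$, a contradiction. Hence $x'=x^*(d')$, and every interior point of $\Delta$ has the same chain as $d$.

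Let $B$ be the ball of the random model, and let $B'$ be the concentric ball of radius $(1+1/q)\epsilon$. Put $\alpha=\min\{1,\epsilon/(q\Gamma)\}$. Fix a simplex $\Delta$ that meets $B$, let $Z=\Delta\cap B'$, and regard $\lambda_j$ as a barycentric coordinate on $\Delta$.

Start at a point of $\Delta\cap B$ and move a fraction $\alpha$ of the way to $D\chi^j$. This gives a point $u\in Z$ with $\lambda_j(u)\ge\alpha$. For $\theta<\alpha$, the set $(\theta/\alpha)u+(1-\theta/\alpha)Z$ lies in $Z\cap\{\lambda_j\ge\theta\}$. Therefore

$$\operatorname{vol}(Z\cap\{\lambda_j<\theta\})\le (q\theta/\alpha)\operatorname{vol}Z .$$

This inequality is trivial for $\theta\geq\alpha$. Summing over $j$ and over the simplices bounds the probability by $(q+1)(q\theta/\alpha)(1+1/q)^q$, which is at most the stated quantity. ■

## 3 Solving GPCP by Contraction

### 3.1 Lagrangian Gaps and Safe Arcs

Our algorithms enlarge a set $F$ while keeping $x^*\in P_F$. They use a parameter $\lambda\in(0,1/2]$, which is a guess at a lower bound on $\lambda(d)$. To break ties they sometimes replace $c$ by a *working objective* $\bar c$.

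**Notation 5** *For $\mu\in\mathbb R^q$ write*

$$w_\mu=\bar c-D^T\mu,\qquad L_F(\mu)=\mu^Td+\max_{x\in P_F}w_\mu^Tx,\qquad g(\mu)=L_F(\mu)-\bar c^Tx^*.$$

*We call the state* sound *if $d$ is regular, $\lambda\le\lambda(d)$, $x^*\in P_F$, and $x^*$ maximizes $\bar c^Tx$ over $P_F\cap\{Dx=d\}$.*

One call evaluates $L_F$ and a subgradient. In a sound state, $g$ is convex and nonnegative, and it attains the value zero by LP duality.

**Lemma 6** *Suppose that the state is sound.*

*(a) If $y$ is given by Lemma 2 for $w_\mu$, then $g(\mu)=\sum_ey_es_e(x^*)$. Hence every arc with $y_e>g(\mu)/\lambda$ is tight at $x^*$, and adding it to $F$ preserves soundness.*

*(b) If $D$ is integer, then $g$ has a unique zero $\mu^*$, and*

$$\lambda\Gamma^{1-q}\|\mu-\mu^*\|\le g(\mu)\le\Gamma\|\mu-\mu^*\|. \tag{3}$$

**Proof:** We have $g(\mu)=\max_{x\in P_F}w_\mu^T(x-x^*)$. Part (a) is thus (1) evaluated at $x^*$.

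For (b), let $\mu^*$ be any zero of $g$. For $x\in P_F$,

$$w_\mu^T(x-x^*)=w_{\mu^*}^T(x-x^*)+(\mu^*-\mu)^TD(x-x^*).$$

The first term on the right is nonpositive, which gives the upper bound. By (2), that term vanishes at every $\chi^j$. Consequently

$$g(\mu)\ge\max_{u\in\Delta}(\mu^*-\mu)^T(u-d).$$

Each height of $\Delta$ is the absolute value of a nonzero integer determinant, divided by the volume of a $(q-1)$-dimensional parallelotope with edges of length at most $\Gamma$. Each height is therefore at least $\Gamma^{1-q}$. So $\Delta$ contains the ball of radius $\lambda\Gamma^{1-q}$ about $d$. This gives the lower bound, and uniqueness follows. ■

We use the following standard guarantee for cutting plane methods.

**Theorem 7** *[V96, LSW15] Let $f$ be a convex $H$-Lipschitz function on $\mathbb R^q$, given by a value and subgradient oracle. For any ball of radius $r$ and any $\delta>0$, one can find a point of the ball whose value is within $\delta$ of the minimum over the ball. This takes $O(q\log(2+qHr/\delta))$ oracle calls, with $\mathrm{poly}(q)$ further operations per call.*

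We use Vaidya's method, which is deterministic. For feasible $d$, the function $L_F$ is $\Gamma$-Lipschitz whether or not the state is sound.

### 3.2 Terminal Sets and Attempts

**Definition 8** *A set $F$ is* terminal *if all of the following hold, with $\bar c=c$:*

- *there are exactly $q$ free clusters, and $D\Theta$ is nonsingular;*
- *the unique $x$ in the affine hull of $P_F$ with $Dx=d$ lies in $P$;*
- *the vector $\mu^T=c^T\Theta(D\Theta)^{-1}$ satisfies $L_\emptyset(\mu)=c^Tx$.*

These conditions can be checked with one call. They are the optimality conditions of [BZ15, Lemma 14].

**Lemma 9** *(a) If $F$ is terminal, every $x'\in P_F$ is an optimal extreme point of the GPCP with right hand side $Dx'$.*

*(b) If $d$ is regular, $x^*\in P_F$, and there are exactly $q$ free clusters, then $F$ is terminal.*

**Proof:** (a) The function $w_\mu^Tx$ is constant on $P_F$, and one point of $P_F$ maximizes it over $P$. So $x'$ maximizes it too, which proves optimality. Moreover, $x'$ is the only point of the face $P_F$ with right hand side $Dx'$, so it is extreme.

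(b) The $\chi^j$ span the affine hull of $P_F$, so $D\Theta$ is nonsingular. Let $\mu$ be optimal for the dual of the full problem. By (2), all the $\chi^j$ maximize $w_\mu^Tx$ over $P$. Hence $w_\mu^T\Theta=0$, and $\mu$ is the vector in Definition 8. ■

**Definition 10** *For $A,b\ge1$, an* $(A,b)$-attempt *is a randomized procedure that takes a feasible GPCP and a parameter $\lambda$. It always stops within $A(b+\log(1/\lambda))$ calls. If $d$ is regular and $\lambda\le\lambda(d)$, it returns a terminal set with probability at least $3/4$.*

**Lemma 11** *Given an $(A,b)$-attempt and a regular $d$, a terminal set can be found in $O(A(b+\log(1/\lambda(d))))$ expected calls. In the random model, the expected number of calls spent on feasible right hand sides is $O(A(b+\log(q(2+\Gamma/\epsilon))))$.*

**Proof:** Run attempts with $\log(1/\lambda)=b,2b,4b,\dots$, and check each output. The first attempt with $\lambda\le\lambda(d)$ has $\log(1/\lambda)\le b+2\log(1/\lambda(d))$. The attempt $s$ places later is reached with probability at most $4^{-s}$, while its cost bound is larger by a factor of at most $2^s$. Summing proves the first statement. The second follows by integrating the tail bound of Lemma 4. ■

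**Notes:**

**1.** Feasibility is decided by a Phase 1 problem. If some $|d_i|>\Gamma$, the instance is infeasible. Otherwise add $2q$ isolated *artificial* nodes with columns $\pm2\Gamma e_i$, and minimize their total value. This extended instance is feasible, and its optimal value is zero exactly when the original instance is feasible. It has at most $3n$ nodes, and $\Gamma$ becomes $\Gamma_1=(4q+1)\Gamma$. Its matrix and objective do not depend on $d$, so Lemma 11 applies to it. Its matrix is integer if $D$ is.

**2.** In the random model, the procedure can run alongside the algorithm of [BZ15], at one extra call per iteration. That algorithm may consolidate in every iteration, so its LPs have at most $2(q+2)$ variables. Once a terminal set is known, its clusters give a last restricted LP with at most $q+2$ parts, whose solution is optimal. Our bounds on calls are then bounds on the iterations of the combined algorithm.

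## 4 Integer Side Constraints

In this section $D$ is integer. We set

$$K=q(3\Gamma)^q,\qquad \xi=\frac{\lambda^2}{4mK^3},\qquad k_0=\frac{\sqrt n}{q}.$$

### 4.1 Guessing the Duals

At an optimal dual vector, the fractional parts of $x^*$ have penalized weight zero. The following procedure guesses $q$ equations of a similar kind, one for each dimension.

**Procedure Guess**

Set $\mu=0$ and $W=\{0\}\subseteq\mathbb R^q$. Perform the following steps $q$ times.

1. Let the *pool* consist of the free clusters $C$ with $D(C)\notin W$. Number them $t_1,\dots,t_k$ so that $t_a$ reaches $t_{a'}$ in $G_F$ only if $a'\le a$.

2. Define functions $h_1,\dots,h_k$ of the dual vector as follows.
   - If $k>k_0$ (a *large* pool), let $h_j(\mu)=w_\mu(t_j)$.
   - If $k\le k_0$ (a *small* pool), let $h_j=f_j-f_{j-1}$. Here $f_j(\mu)$ is the maximum of $w_\mu(S)$ over the closed sets $S$ that contain $t_1,\dots,t_j$ and omit $t_{j+1},\dots,t_k$.

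3. Choose $J\in\{1,\dots,k\}$ uniformly at random. Add to $\mu$ a vector orthogonal to $W$ so that $h_J(\mu)=0$. Replace $W$ by the span of $W$ and $D(t_J)$.

Return the final vector $\mu'$.

**Notes:**

**1.** In a sound state the vectors $D(C)$ of the free clusters span $\mathbb R^q$, so no pool is empty.

**2.** Each $f_j$, $0\le j\le k$, is well defined: the nodes reachable from $\top,t_1,\dots,t_j$ form an admissible set. Evaluating $f_j$ takes one call.

**3.** Let $\pi$ be the orthogonal projection onto $W$. In both cases of Step 2,

$$h_j(\mu)=-\mu^TD(t_j)+\psi_j(\pi\mu), \tag{4}$$

where $\psi_j$ is $2\Gamma$-Lipschitz. For a large pool, $\psi_j$ is constant. For a small pool, $f_j(\mu)$ is the weight of $t_1,\dots,t_j$ and the cluster of $\top$, plus a maximum of terms $w_\mu(Y)$. Each $Y$ is a union of free clusters outside the pool, so $D(Y)\in W$ and $\|D(Y)\|\le\Gamma$. This proves (4).

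**4.** By (4), each $h_j$ is $3\Gamma$-Lipschitz, and Step 3 needs only one evaluation of $h_J$. Guess therefore uses at most $2q$ calls. Later changes to $\mu$ are orthogonal to the enlarged $W$, so they preserve the equation $h_J(\mu)=0$.

In a sound state, call an execution *lucky* if, in each of its $q$ stages, more than $k/(2q)$ indices $j$ satisfy $|h_j(\mu^*)|\ge|h_J(\mu^*)|$.

**Lemma 12** *Suppose that the state is sound. Let $h^{(1)},\dots,h^{(q)}$ be the chosen functions, and let $E=\max_i|h^{(i)}(\mu^*)|$. Then $g(\mu')\le KE$. The execution is lucky with probability at least $1/2$.*

**Proof:** Let $t^{(i)}$ be the cluster chosen in stage $i$. Since $h^{(i)}(\mu')=0$, equation (4) gives

$$h^{(i)}(\mu^*)=(\mu'-\mu^*)^Ta_i,\qquad a_i=D(t^{(i)})+z_i .$$

Here $z_i$ is a multiple of $\pi(\mu'-\mu^*)$, with $\pi$ as in stage $i$, and $\|z_i\|\le 2\Gamma$.

The vector $z_i$ lies in the span of $D(t^{(1)}),\dots,D(t^{(i-1)})$. Therefore

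$$\det(a_1,\dots,a_q)=\det(D(t^{(1)}),\dots,D(t^{(q)})),$$

which is a nonzero integer. As $\|a_i\|\le3\Gamma$, Cramer's rule and Hadamard's inequality give $\|\mu'-\mu^*\|\le q(3\Gamma)^{q-1}E$. Now (3) gives $g(\mu')\le KE$.

In each stage, the numbers $|h_j(\mu^*)|$ are determined before $J$ is drawn. At most $k/(2q)$ choices of $J$ violate the condition for luck. A union bound over the stages completes the proof. ■

### 4.2 Improving a Guess

We next reduce the gap $g(\mu')$ by a prescribed factor. The gap is unknown and may be arbitrarily small, but one of the flow values at $\mu'$ approximates it.

**Procedure Improve**

1. Compute $y'$ for $w_{\mu'}$ by Lemma 2. If $y'=0$, report "exact". Otherwise let $\tau_1<\dots<\tau_\ell$ be its distinct positive values.

2. To *test* a value $\tau$, use Theorem 7 to minimize $L_F$, within $\xi\tau$, over the ball of radius $3mK\tau/\lambda$ about $\mu'$. Call the result $\mu_\tau$, and let $I(\tau)=L_F(\mu')-L_F(\mu_\tau)$. Say that $\tau$ is *low* if $I(\tau)>m\tau$.

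3. Treating $\tau_\ell$ as not low, find by binary search a value $\tau=\tau_i$ that is not low, such that either $i=1$ or $\tau_{i-1}$ is low. Test $\tau$ if this has not yet been done.

4. If $I(\tau)\le0$, report "exact". Otherwise return $\mu''=\mu_\tau$ and $\gamma=\xi\tau$.

**Lemma 13** *Improve uses $O(q\log n\,(q\log(n\Gamma)+\log(1/\lambda)))$ calls. In a sound state it reports "exact" if and only if $g(\mu')=0$, and otherwise*

$$g(\mu'')\le\gamma\le\xi g(\mu')/\lambda. \tag{5}$$

**Proof:** There are $O(\log m)$ tests. In each of them, the ratio of the radius to the accuracy is $3mK/(\lambda\xi)$. Theorem 7 gives the count.

If $g(\mu')=0$, no improvement is possible, so the report is "exact". Suppose that $g(\mu')>0$, and let $\tau^*=\max\{y'_e:s_e(x^*)>0\}$. By Lemma 6(a), $\tau^*$ is one of the $\tau_i$, and

$$\lambda\tau^*\le g(\mu')\le m\tau^* .$$

Since $I(\tau)\le g(\mu')$, no value $\tau\ge\tau^*$ is low. The binary search is therefore valid, and it selects some $\tau\le\tau^*$.

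Suppose that $\mu^*$ lies outside the ball used for this $\tau$. By (3), $g(\mu')/\|\mu'-\mu^*\|\ge\lambda/K$. By convexity, moving from $\mu'$ toward $\mu^*$ as far as the boundary of the ball lowers $g$ by at least $3m\tau$. Then $I(\tau)\ge3m\tau-\xi\tau>m\tau$, although $\tau$ is not low.

So $\mu^*$ is in the ball, and

$$g(\mu'')\le\xi\tau\le\xi g(\mu')/\lambda<g(\mu').$$

This proves (5) and shows that $I(\tau)>0$. ■

### 4.3 The Algorithm

**Integer Attempt**

1. Set $F=\emptyset$ and $\bar c=c$.

2. Begin a *round*: run Guess to obtain $\mu'$, and then run Improve.

3. If Improve returns $(\mu'',\gamma)$, compute $y$ for $w_{\mu''}$. Add to $F$ all arcs with $y_e>\gamma/\lambda$, and go to Step 2.

4. If Improve reports "exact", add to $F$ all arcs with $y'_e>0$. This ends a *pass*. After the first pass, set $\bar c_i=(\Gamma^q+1)^{n-i}$ for $i=1,\dots,n$, and go to Step 2. After the second pass, return $F$.

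The attempt is abandoned if $\bot$ and $\top$ fall into one cluster, if a pool is empty, or if the number of rounds would exceed $2200q^2\sqrt n$.

The second pass serves only to break ties. Its objective is justified by the following bound.

**Lemma 14** *Every edge of $P\cap\{Dx=d\}$ is parallel to an integer vector whose entries are at most $\Gamma^q$ in absolute value.*

**Proof:** Take $F$ to be the set of arcs that are tight along the edge. The direction space of the edge is $\Theta\ker(D\Theta)$, so this kernel is one-dimensional. It is spanned by a vector of minors of $D\Theta$ of order at most $q$. Each column of $D\Theta$ has norm at most $\Gamma$, so Hadamard's inequality gives the bound. ■

The next lemma turns an inaccurate equation into combinatorial progress.

**Lemma 15** *Let $t_1,\dots,t_k$ be a pool for $F$. Let $y$ be given by Lemma 2 for $w_\mu$, let $\theta\ge0$, and let $F'=F\cup\{e:y_e>\theta\}$. Suppose that $|h_j(\mu)|>m\theta$.*

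*(a) If the pool is large, then $t_j$ is merged with another cluster in $G_{F'}$.*

*(b) If the pool is small, then in $G_{F'}$ either $t_j$ reaches one of $t_{j+1},\dots,t_k,\bot$, or $t_j$ is reached from one of $\top,t_1,\dots,t_{j-1}$. None of these relations holds in $G_F$.*

**Proof:** Part (a) follows from the last statement of Lemma 2.

In (b), the relations fail in $G_F$ because of the numbering of the pool and because $t_j$ is free. For a closed set $S$ of $G_F$, let $\delta(S)$ be the total of $y$ on the arcs entering $S$. By (1), $\delta(S)=v-w_\mu(S)$. Hence

$$\delta(S\cup R)+\delta(S\cap R)=\delta(S)+\delta(R),$$

and all four terms are nonnegative. If $R$ is closed in $G_{F'}$, then no arc with $y_e>\theta$ enters $R$, so $\delta(R)\le m\theta$. For such an $R$ we obtain

$$w_\mu(S\cup R)\ge w_\mu(S)-m\theta,\qquad w_\mu(S\cap R)\ge w_\mu(S)-m\theta. \tag{6}$$

Suppose that neither alternative in (b) holds.

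Let $R$ be the set of nodes reachable from $t_j$ in $G_{F'}$. It is closed, contains $t_j$, and omits $t_{j+1},\dots,t_k$. If $S$ attains $f_{j-1}(\mu)$, then $S\cup R$ is admissible for $f_j$. By (6), $h_j(\mu)\ge-m\theta$.

Now let $R$ be the set of nodes that do not reach $t_j$ in $G_{F'}$. It is closed, contains $t_1,\dots,t_{j-1}$, and omits $t_j$. If $S$ attains $f_j(\mu)$, then $S\cap R$ is admissible for $f_{j-1}$. By (6), $h_j(\mu)\le m\theta$.

Together these inequalities contradict $|h_j(\mu)|>m\theta$. ■

**Lemma 16** *A pass that begins in a sound state remains sound. It contains at most $132q^2\sqrt n+1$ rounds in which Guess is lucky.*

**Proof:** Soundness follows from Lemmas 6(a) and 13.

Consider a lucky round that does not end the pass, and let $E$ be as in Lemma 12. Then $E>0$, and (5) gives $\gamma\le\xi KE/\lambda$. By (3) and the choice of $\xi$,

$$m\gamma/\lambda\le E/4,\qquad 3\Gamma\|\mu''-\mu^*\|\le 3\Gamma K\gamma/\lambda\le E/4 .$$

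Choose a stage of Guess whose selected function attains $E$. Call its pool the *critical pool* of the round, and let $k$ be its size.

By luck, more than $k/(2q)$ indices of the critical pool have $|h_j(\mu^*)|\ge E$. Since $h_j$ is $3\Gamma$-Lipschitz, these indices have $|h_j(\mu'')|\ge3E/4>m\gamma/\lambda$. Lemma 15 therefore applies to each of them, with $\theta=\gamma/\lambda$.

*Large critical pools.* More than $k/(2q)$ clusters take part in a merge, so the number of clusters falls by more than $k_0/(4q)$. It can fall by at most $n$ in total. There are thus at most $4qn/k_0=4q^2\sqrt n$ such rounds.

*Small critical pools.* Fix a power of two $\kappa$ with $1\le\kappa\le k_0$, and consider the rounds with $\kappa\le k<2\kappa$. The pools vary from round to round, but we show that one small set of nodes represents them all.

For the analysis, maintain a subspace $V$, initially $\mathbb R^q$, and a set $M$ of marked nodes, initially $\{\bot,\top\}$. The invariant is:

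$$\text{every free cluster }C\text{ with }D(C)\notin V\text{ contains a marked node.} \tag{7}$$

Merging preserves (7). Indeed, a later free cluster is a union of earlier free clusters, and a sum of vectors in $V$ lies in $V$.

Suppose that one of the rounds under consideration has critical pool $\{C\text{ free}:D(C)\notin W\}$. If $V\not\subseteq W$, mark one node in each cluster of this pool, and replace $V$ by $V\cap W$. This preserves (7) and lowers $\dim V$, so it happens at most $q$ times. Consequently

$$|M|\le2q\kappa+2\le4q\kappa$$

throughout the pass. In either case we now have $V\subseteq W$, so every cluster in the critical pool contains a marked node. Choose one as its representative.

By Lemma 15(b), more than $k/(2q)$ representatives belong to an ordered pair of marked nodes for which reachability first holds after this round. Each pair is counted at most twice, so the round creates more than $\kappa/(4q)$ such pairs. Reachability is never lost, and there are at most $(4q\kappa)^2$ pairs in all.

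There are therefore at most $64q^3\kappa$ rounds for this value of $\kappa$. Summing over $\kappa$ gives at most $128q^3k_0=128q^2\sqrt n$ rounds with small critical pools. Adding the rounds with large critical pools and the final round proves the lemma. ■

**Theorem 17** *Let $D$ be integer and let $c$ be any real vector. In the random model, one can find a terminal set, and hence an optimal extreme point and optimal duals, or detect infeasibility, in*

$$O\big(q^3\sqrt n\,\log n\,(q\log(n\Gamma)+\log(2+1/\epsilon))\big)$$

*expected calls.*

**Proof:** We show that the Integer Attempt is an $(A,b)$-attempt with $A=O(q^3\sqrt n\log n)$ and $b=q\log(n\Gamma)$. The theorem then follows from Lemma 11 and its first note. The bound on calls follows from Lemma 13 and the limit on rounds.

Suppose that $d$ is regular and $\lambda\le\lambda(d)$. Ignore the limit on rounds for the moment. The first pass is sound. When it ends, (1) shows that $c^Tx$ is constant on $Q_F=P_F\cap\{Dx=d\}$. So $x^*$ is the lexicographically largest point of $Q_F$.

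Every edge of $Q_F$ therefore leaves $x^*$ in a direction whose first nonzero entry is negative. By Lemma 14, the objective of the second pass strictly decreases along each such edge. Thus $x^*$ is its unique maximizer, and the second pass is sound. When that pass ends, its objective is constant on the new $Q_F$, so $Q_F=\{x^*\}$.

We claim that now $\dim P_F=q$. Otherwise, take $z\in P_F$ outside the affine hull of the $\chi^j$, and take $z'$ in that hull with $Dz'=Dz$. By (2), $x^*+t(z-z')\in Q_F$ for small $t>0$, which is a contradiction. So $F$ is terminal by Lemma 9(b).

Given the past, each round is lucky with probability at least $1/2$. By Lemma 16, the expected number of rounds in the two passes is at most

$$4(132q^2\sqrt n+1)\le532q^2\sqrt n .$$

By Markov's inequality, the limit on rounds is exceeded with probability less than $1/4$. ■

### 4.4 Removing the Perturbation

We use the theorem of Frank and Tardos [FT87]. Given $u\in\mathbb Q^r$ and a positive integer $N$, it finds in strongly polynomial time a vector $\tilde u\in\mathbb Z^r$ with $\|\tilde u\|_\infty\le2^{4r^3}N^{r(r+2)}$. This vector satisfies $\operatorname{sign}(z^T\tilde u)=\operatorname{sign}(z^Tu)$ for every integer $z$ with $\|z\|_1<N$.

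**Theorem 18** *Let $D$ be integer and let $c$ be any real vector. For every integer $d$, one can find an optimal extreme point of the unperturbed GPCP, or detect infeasibility, in*

$$O(q^4\sqrt n\,\log n\,\log(n\Gamma))$$

*expected calls. For rational $d$ of arbitrary size, the same holds with $q^6$ in place of $q^4$. The answer is always correct, and the expectation is only over the algorithm's own choices.*

**Proof:** We may assume that $|d_i|\le\Gamma$ for all $i$. Add the artificial nodes of Section 3.2. Keep the objective $c$ on the original nodes, and give each artificial node the weight $-(\|c\|_1+1)\Gamma_1^q$.

By Lemma 14, an edge along which the total artificial value decreases strictly improves the objective. So an optimal extreme point of the extended problem minimizes that total. It either solves the original problem or shows it to be infeasible. From now on, $D$ and $P$ refer to the extended problem.

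Let $\mathcal H$ be the family of integer inequalities $a^Tu\le\beta$ with $\|a\|\le\Gamma_1^{q-1}$ and $|\beta|\le\Gamma_1^q$. It contains the inequalities $\pm u_i\le\Gamma$. It also contains an inequality for every facet of every $q$-dimensional polytope $DP_F$: take $a$ to be the cofactor vector of $q-1$ independent differences of vertices of the facet.

We choose a vector $\bar d$ with common denominator $p$ that satisfies exactly the same members of $\mathcal H$ as $d$ does.

- If $d$ is integer, take $\bar d=d$ and $p=1$.
- Otherwise, apply the Frank–Tardos theorem to $(d,1)$ with $N=(q+1)\Gamma_1^q+1$. Write the result as $(p\bar d,p)$. Then $p\ge1$ and $\log p=O(q^3\log(n\Gamma))$.

Draw $d'$ uniformly from the ball of radius $\epsilon=1/(p\Gamma_1^q)$ about $\bar d$. Since $|d'_i|\le2\Gamma$ for all $i$, the extended problem is feasible for $d'$. Theorem 17 finds a terminal set $F$ for $d'$ within the stated bounds, and $d'\in DP_F$.

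If $\bar d$ violated a facet inequality of $DP_F$ from $\mathcal H$, it would do so by at least $1/p$. Since $\|a\|\epsilon<1/p$, the point $d'$ would violate it too. Hence $\bar d\in DP_F$, and so $d\in DP_F$. By Lemma 9(a), the unique $x\in P_F$ with $Dx=d$ is an optimal extreme point. It is found by solving a $q\times q$ linear system. ■

## 5 Real Side Constraints

For real $D$, the lower bound in (3) is no longer available. We instead renormalize after each contraction, and look for duals whose gap is small relative to the penalized weights. Set

$$\eta=\frac{\lambda}{3m\sqrt n},\qquad \beta=\frac1{4n\sqrt q},\qquad R=\frac{\sqrt n}{\eta\beta}.$$

**Real Attempt**

1. Set $F=\emptyset$.

2. If $\bot$ and $\top$ lie in one cluster, or if $D\Theta$ has rank less than $q$, abandon the attempt. If there are exactly $q$ free clusters, return $F$.

3. Let $U$ be the row space of $D\Theta$. Let $\bar c$ be the first of $c,e_1,\dots,e_n$ with $\Theta^T\bar c\notin U$. Scale $\bar c$ by a positive number so that the component $w^0$ of $\Theta^T\bar c$ orthogonal to $U$ has norm 1. Parametrize the duals by $u\in U$, through $\Theta^Tw_\mu=w^0+u$.

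4. Draw a uniform unit vector $a\in U$. Use Theorem 7 to minimize each of $L_F(u)+\eta a^Tu$ and $L_F(u)-\eta a^Tu$ over $\|u\|\le R$, within $\eta$. Keep the point $u$ that achieves the smaller value.

5. Compute $y$ at $u$ by Lemma 2. Add an arc of largest $y_e$ to $F$, and go to Step 2.

**Theorem 19** *Let $c$ and $D$ be real. In the random model, one can find an optimal extreme point and optimal duals, or detect infeasibility, in*

$$O\big(qn\log(n(2+\Gamma/\epsilon))\big)$$

*expected calls.*

**Proof:** By Lemma 11 and its first note, it suffices to show that the Real Attempt is an $(O(qn),\log n)$-attempt.

Since $w^0+u\neq0$, Step 5 always merges two clusters. So there are at most $n$ rounds. While $x^*\in P_F$, the function $L_F(u)$ is $\sqrt n$-Lipschitz, and Theorem 7 needs $O(q\log(n/\lambda))$ calls in Step 4. We impose this limit on the calls of Step 4 in every case.

Suppose that $d$ is regular, $\lambda\le\lambda(d)$, and $x^*\in P_F$ at the start of a round. Then Step 2 does not abandon the attempt. The objectives skipped in Step 3 are constant on $P_F\cap\{Dx=d\}$. By the lexicographic definition of $x^*$, the state is sound. Thus $g$ has a zero $u^*$, and $g(0)\le\sqrt n$.

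For a uniform unit vector $a$ in dimension $q$ and a fixed unit vector $z$, we have $\Pr[|a^Tz|<\beta]\le\beta\sqrt q$. So, with probability at least $1-1/(4n)$,

$$|a^Tu^*|\ge\beta\|u^*\|.$$

In that event, one of the functions $g(u)\pm\eta a^Tu$ has a nonpositive minimum over the ball. If $\|u^*\|\le R$, this follows by evaluating at $u^*$. Otherwise, evaluate at $Ru^*/\|u^*\|$, where convexity gives $g\le g(0)\le\sqrt n=\eta\beta R$.

Let $u$ be the point kept in Step 4, and let $w=w^0+u$. Since $\|w\|^2=1+\|u\|^2$,

$$g(u)\le\eta\|u\|+\eta\le2\eta\|w\|.$$

Some free cluster has weight at least $\|w\|/\sqrt n$ in absolute value. By Lemma 2,

$$\max_ey_e\ge\frac{\|w\|}{m\sqrt n}>\frac{g(u)}{\lambda}.$$

By Lemma 6(a), Step 5 keeps $x^*$ in $P_F$.

A union bound shows that this happens in every round with probability at least $3/4$. The returned set is then terminal by Lemma 9(b). ■

## 6 Further Work

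We have no lower bound that matches Theorem 18. It is open whether, for fixed $q$ and small integer $D$, a polylogarithmic number of calls suffices for every real objective. The powers of $q$ can probably be reduced, and we have not tested the algorithms computationally.

For real $D$, our bound is linear in $n$ and requires a random right hand side. Integrality enters the sublinear analysis through the determinant bounds in Lemmas 6, 12 and 14. It would be interesting to know whether a sublinear bound holds without it.
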